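# Centering Rewards with Inverse Probabilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PolicyBoost counters overfitting by subtracting from each reward a sample average weighted by inverse probabilities. We ask whether this biased baseline does its job. We answer for softmax policy gradient on one-step problems, and for all weights $w(x)$ between the plain mean, $w=1$, and PolicyBoost's choice, $w=1/x$. At a single state, every such weight finds the best action almost surely, at every constant learning rate. The time spent on wrong actions, however, obeys a dichotomy. With three or more actions, it has all moments on every instance exactly when $1\ll w(x)\ll 1/x$. Otherwise, any given positive moment is infinite on some instance. In the first case we find the exact order of the expected last-iterate error, which can be made arbitrarily close to $1/t$ without knowing the reward gaps. Finally, sharing the baseline between two start states can make overfitting permanent.

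**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Policy gradient, baseline, overfitting, regret

## 1. INTRODUCTION

A policy gradient method collects its own training data. An action that is lucky early gains probability, and the samples that would expose the mistake become scarce. Yu et al. [15] met this problem when designing PolicyBoost. They observed that the functional gradient moves toward the *observed* best action, and responded by centering the rewards. Their center is unusual: it weights each sampled trajectory by the inverse of its probability.

Does this correction lead to the *true* best action, and how long can overfitting last? Analyses of unbiased gradients do not apply, because the center depends on the sample and changes the expected direction of the update.

In this paper, an action of probability $x$ receives a general weight $w(x)$. We first prove almost sure convergence for all weights between $1$ and $1/x$ (Theorem 1). We then determine which of them give a rate on every instance (Theorems 2 and 3). The table shows the order of the expected error after $t$ iterations, for any fixed learning rate. "None" means that for every $\alpha>0$, some instance has error at least of order $t^{-\alpha}$.

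| Weight $w(x)$ | Two actions | Three or more actions |
|---|---|---|
| $1$ (sample mean) | none | none |
| $1+\log(1/x)$ | $(\log t)/t$ | $(\log t)/t$ |
| $x^{-\beta}$, $0<\beta<1$ | $t^{-1/(1+\beta)}$ | $t^{-1/(1+\beta)}$ |
| $1/x$ (PolicyBoost) | $t^{-1/2}$ | none |

The intuition is as follows. A rare action dominates the baseline of a sample that contains it, so its own centered reward shrinks by the factor $w(x)$. Its potential then has drift of order $x/w(x)$ and variance of order $x/w(x)^2$. When two equally rare actions meet in one sample, however, neither update shrinks, and this adds variance of order $x^2$. The drift dominates both terms exactly when $1\ll w(x)\ll 1/x$.

The next section reviews earlier work. It is followed by the convergence results, then the counterexamples, and then a conclusion.

## 2. BACKGROUND

### 2.1 Softmax Policy Gradient

There are $n\ge2$ actions. Action $a$ gives independent rewards from a fixed law on $[0,1]$ with mean $\mu_a$. We assume $\delta_a=\mu_1-\mu_a>0$ for all $a\ne1$; suboptimal actions may tie. A potential $\Psi\in\mathbb R^n$ defines the policy $\pi_a=e^{\Psi_a}/\sum_be^{\Psi_b}$. We write $p=\pi_1$ and $q=1-p$, and attach an index $t$ for iteration $t$. The *error* and the *overfitting time* are
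$$\mathrm{err}_t=E[\mu_1-\langle\pi_t,\mu\rangle],\qquad \tau=\sup\bigl(\{0\}\cup\{t:p_t\le1/2\}\bigr).$$
With $m$ samples per iteration, the expected regret is $m\sum_{t<T}\mathrm{err}_t$.

For REINFORCE [14], Mei et al. [11] proved almost sure convergence at every constant learning rate; see also [12]. Rates in expectation are more fragile. Baudry et al. [1] showed that regret can be polynomial once the learning rate exceeds a threshold that scales with the gap. The regret bounds of Lattimore [9] and of Jia and Ouyang [5] accordingly require learning rates that are small in terms of the gaps.

Denisov and Walton [3] avoid this requirement with SAMBA, which updates probabilities directly and gives rare actions smaller learning rates. Its regret is $\log T$ times an arbitrarily slowly growing function, while order $\log T$ is unavoidable [8]. The idea of slowing the updates of rare actions is already present there. To our knowledge, no comparable bound was known for unregularized softmax policy gradient at an arbitrary fixed learning rate. We obtain one, with exact last-iterate orders, by changing only the baseline.

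### 2.2 Baselines

A baseline independent of the sampled action leaves the gradient unbiased. The sample mean, used in [7, 13], does so up to a constant factor. Chung et al. [2] and Mei et al. [10] showed that even unbiased baselines affect how readily a policy commits to an action. The baselines studied here are in general biased.

### 2.3 PolicyBoost Method

A *weight* is a nonincreasing function $w:(0,1]\to[1,\infty)$ such that $w(1)=1$ and $xw(x)$ is nondecreasing. Write $w_a=w(\pi_a)$. Fix $m\ge2$ and $\eta>0$. An iteration draws $A_1,\dots,A_m$ independently from $\pi$, observes rewards $R_1,\dots,R_m$, and adds to $\Psi$ the vector
$$\xi=\frac\eta m\sum_{i=1}^m(R_i-\bar R)(e_{A_i}-\pi),\qquad \bar R=\frac1W\sum_{i=1}^m\omega_iR_i. \tag{1}$$
Here $\omega_i=w_{A_i}$, $W=\sum_i\omega_i$, and $e_a$ is the $a$-th unit vector.

For $w(x)=1/x$, this is ascent along the corrected gradient in Eq. (6) of [15]. The implementation in [15] also keeps only the diagonal part of the softmax derivative, fits it with trees, and replays old samples. We isolate the correction: our results concern (1), with fresh samples and the full derivative.

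## 3. TEMPERED CENTERING

Call a weight **tempered** if, as $x\to0$,

- $w(x)\to\infty$, and
- when $n\ge3$, also $xw(x)\to0$.

Put $v(x)=x/w(x)$. For every weight, $v$ is an increasing bijection of $(0,1]$, and
$$x^2\le v(x)\le x,\qquad \lambda^2v(x)\le v(\lambda x)\le\lambda v(x)\quad(0<\lambda\le1). \tag{2}$$

Positive constants $c,C$ may change from line to line. They may depend on the instance and on fixed parameters, but not on the time or the current potential. The symbols $\asymp$ and $o(\cdot)$ are uniform in the same sense. Without a time index, $E$ averages over one iteration, and $\Delta F$ is the change of $F$ in that iteration. For uniformly bounded $Z$, we often use
$$EZ+c\,EZ^2\le Ee^Z-1\le EZ+C\,EZ^2. \tag{3}$$

### 3.1 Centered Gradient

Let $D_a=\frac1m\sum_{i:A_i=a}(R_i-\bar R)$ and $S=\sum_aD_a$. Then
$$\xi_a=\eta(D_a-\pi_aS),\qquad \sum_a\xi_a=0,\qquad|\xi_a|\le\eta.$$
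Also $|S|\le1$, and $S=0$ when all sampled actions coincide. One iteration changes each probability by a factor of at most $e^{2\eta}$.

**Lemma 1.** *With constants independent of the reward laws,*
$$E|D_a|\le Cv(\pi_a),\qquad |ED_a|\le Cv(\pi_a)\max_b\delta_b,\qquad E\xi_a^2\le Cv(\pi_a).$$
*If $w$ is tempered, then $E\xi_a^2=o(v(\pi_a))$ as $\pi_a\to0$.*

*Proof.* Comparisons between two samples of $a$ cancel, so
$$D_a=\frac1m\sum_{i:A_i=a}\ \sum_{j:A_j\ne a}\frac{\omega_j}W(R_i-R_j).$$
In each term, $\omega_j/W\le\min\{1,\omega_j/w_a\}$. Hence, for $k=1,2$,
$$E|D_a|^k\le Cv(\pi_a)\sum_{b\ne a}\pi_bw_b\min\{1,w_b/w_a\}^{k-1}. \tag{4}$$
Since $\pi_bw_b\le1$ and $\pi_a^2S^2\le v(\pi_a)\pi_aw_a$, the first and third bounds follow. For the second, average over the rewards before taking absolute values.

Let $w$ be tempered and $n\ge3$. For any fixed $z\in(0,1)$, each summand of (4) with $k=2$ is at most $\max\{zw(z),w(z)/w_a\}$. Let $\pi_a\to0$ and then $z\to0$, and note that $\pi_aw_a\to0$. If $n=2$ and $\pi_a\le1/2$, the only summand is at most $2/w_a$, and $\pi_a^2ES^2\le m\pi_a^3$. ∎

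Let $W'=\sum_{j\ge2}\omega_j$ and $\nu=\sum_{j\ge2}\omega_j\mu_{A_j}/W'$. Conditioning on $A_1$ gives
$$E\xi_a=\eta\pi_a(g_a-\bar g),\qquad g_a=E\Bigl[\frac{W'}{w_a+W'}(\mu_a-\nu)\Bigr],\qquad \bar g=\sum_a\pi_ag_a=ES. \tag{5}$$
Note that $\nu\le\mu_1$ and $W'/(w_a+W')\ge1/(2w_a)$. The next lemma gives two sign properties that survive the bias.

**Lemma 2.**

*(a) $E\langle\mu,\xi\rangle\ge\frac\eta2\sum_av(\pi_a)(\mu_a-\langle\pi,\mu\rangle)^2$.*

*(b) If $p\ge\pi_a$, then $g_1-g_a\ge\delta_a/(2w_a)$.*

*Proof.* The variables $X_i=\mu_{A_i}-\langle\pi,\mu\rangle$ are independent with mean zero. By (1),
$$\eta^{-1}E\langle\mu,\xi\rangle=E[X_1^2W'/W]-(m-1)E[X_1X_2\omega_2/W].$$
The first term gives the bound in (a), so it suffices to show that the second expectation is nonpositive. Let $W''=\sum_{j\ge3}\omega_j$. By symmetry and $E[X_1X_2]=0$,
$$2E\frac{X_1X_2\omega_2}W=-E\frac{X_1X_2W''}W=-\int_0^\infty E[W''e^{-zW''}]\,\bigl(E[X_1e^{-z\omega_1}]\bigr)^2dz\le0.$$

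For (b), we have $w_1\le w_a$ and $\mu_1-\nu\ge0$. Replacing $w_1$ by $w_a$ in the formula for $g_1$ therefore cannot increase it. Now subtract $g_a$. ∎

### 3.2 Out-of-Sample Convergence

We first consider policies with $p<1/n$. Let $\ell$ be a *leader*, that is, a most probable action. Define
$$\mathcal C=\{a:\mu_a=\mu_\ell\},\qquad \mathcal O=\{a\ne1:a\notin\mathcal C\},\qquad r=\sum_{a\in\mathcal O}\pi_a,\qquad s=p+r.$$
Let $y_a=\Psi_a-\Psi_1$. For a large constant $L$, set
$$\phi(y)=\int_{-\infty}^y\min\{1,(2+z/L)^+\}\,dz,\qquad G=\sum_{a\ne1}\phi(y_a),\qquad H=\sum_{a\ne1}\delta_a\phi(y_a).$$
The function $e^G$ is a close relative of the Lyapunov function $\prod_{a\ne1}(1+C\pi_a/p)$ of Jia and Ouyang [5]. We use $H$ to absorb the bias. Since $y^+\le\phi(y)\le y^++2L$, every policy satisfies
$$\log\frac1{np}\le G\le n\Bigl(\log\frac1p+2L\Bigr),\qquad 0\le cG\le H\le G. \tag{6}$$

**Lemma 3.** *For a suitable $L$ and all sufficiently small $p$,*
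$$E\Delta G\le-cv(p)+Cpr,\qquad E\Delta H\le-cv(s)+C\bigl(v(p)+pr\bigr),\qquad E(\Delta H)^2\le Cv(s).$$
*If $w$ is tempered, then $E(\Delta G)^2=o(v(p))$ as $p\to0$.*

*Proof.* Given the sampled actions, the expectation of $S$ is the plain mean of the $\mu_{A_i}$ minus their weighted mean. It vanishes if the sample lies in $\mathcal C$. Thus $|\bar g|\le ms$, and Lemma 1 gives
$$|E\xi_a|\le C\bigl(v(\pi_a)+\pi_as\bigr). \tag{7}$$

The same conditional expectation is nonpositive if the sample lies in $\mathcal C\cup\{1\}$ and action 1 has the largest weight in it. It can therefore be positive only if the sample meets $\mathcal O$, or contains both action 1 and a less probable action. Hence $\bar g\le C(r+p^2)$. Restricting (5) to the event $A_2=\dots=A_m=\ell$ gives $g_1\ge c/w(p)$. For small $p$, it follows that
$$E\xi_1\ge cv(p)-Cpr. \tag{8}$$

Some $b\notin\mathcal C$ has $\pi_b\ge s/n$, and also $\pi_\ell\ge s/n$. One of $\mu_b,\mu_\ell$ is at distance at least $|\mu_b-\mu_\ell|/2$ from $\langle\pi,\mu\rangle$. Moreover, $\langle\mu,\xi\rangle=\sum_{a\notin\mathcal C}(\mu_a-\mu_\ell)\xi_a$. Lemmas 2(a) and 1, with (2), now give
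$$E\langle\mu,\xi\rangle\ge cv(s),\qquad E\langle\mu,\xi\rangle^2\le Cv(s). \tag{9}$$

Let $\theta=e^{2\eta-L}\le1$, and call $a$ *low* if $\pi_a<\theta p$. Write $\Delta\phi(y_a)=\xi_a-\xi_1-\zeta_a$. If $a$ is not low, then $\zeta_a=0$. If $a$ is low, put $\lambda_a=1-\phi'(y_a)\in[0,1]$. Then
$$|\zeta_a|\le|\xi_a-\xi_1|,\qquad|\zeta_a-\lambda_a(\xi_a-\xi_1)|\le(\xi_a-\xi_1)^2/L.$$
Because the coordinates of $\xi$ sum to zero,
$$\Delta G=-n\xi_1-\sum_{a\text{ low}}\zeta_a,\qquad \Delta H=-\langle\mu,\xi\rangle-\xi_1\sum_a\delta_a-\sum_{a\text{ low}}\delta_a\zeta_a. \tag{10}$$

A low action has $E\xi_a^2\le Cv(p)$ and, by (2) and (7), $|E\xi_a|\le C\theta(v(p)+pr)$. With constants independent of $L$, we get
$$E\Delta G\le-\Bigl(n-\sum_{a\text{ low}}\lambda_a\Bigr)E\xi_1+C\theta\bigl(v(p)+pr\bigr)+\frac{Cv(p)}L.$$
The coefficient in the first parentheses lies in $[1,n]$. By (8), a large $L$ gives the first claim. The other claims follow from (10), using (7), (9) and Lemma 1. ∎

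We will use an **exit principle**. Suppose that $E\Delta U\le-cp^2$ on a set of potentials, and that $U\ge cG$ up to and including the exit from that set. Then the set is left almost surely. Indeed, $U_t+c\sum_{i<t}p_i^2$, stopped at the exit, is a nonnegative supermartingale and converges. Without an exit, $G_t$ would be bounded and $\sum_tp_t^2$ finite, contradicting (6).

**Lemma 4.** *There are $p_0,c>0$ such that, from every potential, the set $\{p>p_0\}$ is reached with probability at least $c$.*

*Proof.* Throughout, $p\le p_0$, and $p_0$ is chosen last. We always have
$$pr\le p\,w(s)v(s)\le pw(p)\,v(s). \tag{11}$$
If $xw(x)\to0$, Lemma 3 therefore gives $E\Delta(MG+H)\le-cv(s)\le-cp^2$ for large $M$, and the exit principle applies.

Otherwise $w(x)\asymp1/x$ and $v(x)\asymp x^2$. If all suboptimal means are equal, then $r=0$ and the exit principle applies to $G$. So assume $r>0$, and let $X=\log(p/r)$. Holding $\mathcal O$ fixed during a step,
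$$\Delta X=\xi_1-\chi,\qquad\chi=\log\sum_{b\in\mathcal O}\frac{\pi_b}re^{\xi_b}.$$
Here $|\chi|\le\max_{b\in\mathcal O}|\xi_b|$ and $\chi\le\sum_{b\in\mathcal O}(\pi_b/r)(e^{\xi_b}-1)$. Thus (3), (7), (8) and Lemma 1 give
$$E\Delta X\ge cp^2-Crs,\qquad E(\Delta X)^2\le Cs^2. \tag{12}$$
By Lemma 3, (3) and (12), we can choose a large $B$ and a small $\gamma>0$ such that

- $E\Delta H\le-cp^2$ when $X<-B$;
- $E\Delta G\le-cp^2$ and $E\Delta e^{-\gamma X}\le0$ when $X\ge B$.

Let $B'=B+\gamma^{-1}\log2$. If $X\ge-B-1$, then $s<e^{-2\eta}/n$ for small $p_0$, so $\mathcal O$ does stay fixed during the step. We cross three zones in turn.

*The zone $X<-B$.* It is left almost surely, by the exit principle for $H$.

*The zone $-B-1\le X\le B'$.* Let $b$ be most probable in $\mathcal O$, so that $\pi_b\asymp p$. With probability at least $cp^2$, the sample is $(1,b,\ell,\dots,\ell)$ and $R_1-R_2\ge\delta_b/2$. Since $w_1\asymp w_b\asymp1/p$ and $w_\ell\le n$, this event gives $D_1\ge c$ and $D_b\le0$. Hence $\Delta X\ge\eta(c-p-r)\ge c_1>0$ on it. By (12), for a large constant $\lambda$,
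$$Ee^{\lambda\Delta X}-1\ge-C\lambda p^2+cp^2(e^{\lambda c_1}-1-\lambda c_1)\ge p^2.$$
In this zone $E\Delta G\le Cp^2$, so the exit principle applies to $G+M(e^{\lambda(B'+2\eta)}-e^{\lambda X})$ for large $M$. From a start with $X\ge-B$, optional stopping yields
$$e^{-\lambda B}\le e^{-\lambda(B+1)}+e^{\lambda(B'+2\eta)}P(X\ge-B-1\text{ at the exit}).$$
With probability at least $c$, the exit therefore has $p>p_0$ or $X>B'$.

*The zone $X\ge B$.* It is left almost surely, by the exit principle for $G$. From a start with $X>B'$, the supermartingale $e^{-\gamma X}$ bounds the probability of leaving through $X<B$ by $1/2$. Any other exit has $p>p_0$. ∎

Say that *$a$ beats $b$ with margin $d$* if the sample is $(a,b,\dots,b)$ and $R_1$ exceeds the average of the other rewards by $d$. In that case,
$$D_a=\frac{m-1}m\frac{w_b}Wd,\qquad D_b=-\frac{m-1}m\frac{w_a}Wd. \tag{13}$$

**Lemma 5.** *For all $p_0,\varepsilon\in(0,1)$ there are $N$ and $c>0$ such that, from any potential with $p\ge p_0$, the set $\{q\le\varepsilon\}$ is reached within $N$ iterations with probability at least $c$.*

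*Proof.* Let $K=\log(n/\varepsilon)+2\eta$ and $\Gamma=\sum_{a\ne1}(y_a+K)^+$. While $q>\varepsilon$, let $b$ be a most probable suboptimal action. Call a step favorable if 1 beats $b$ with margin at least $\delta_b/2$. In such a step, $\xi_1\ge\eta qD_1>0$, and $\xi_a\ge-\eta\pi_aD_1$ for $a\ne1,b$.

Let $J$ be the set of $a\ne1$ with $y_a+K\ge0$ after the step. It contains $b$, so
$$\Delta\Gamma\le\sum_{a\in J}(\xi_a-\xi_1)=-(|J|+1)\xi_1-\sum_{a\notin J\cup\{1\}}\xi_a\le-\xi_1.$$
The initial value of $\Gamma$ is bounded in terms of $p_0$ and $\varepsilon$, and $1/p\le ne^\Gamma$. Along favorable steps, $p$ is therefore bounded below. Each such step then has probability at least $c$ and, by (13), lowers $\Gamma$ by at least $c$. Since $\Gamma\ge0$, a bounded number of them reaches $q\le\varepsilon$. ∎

**Lemma 6.** *There are $k>0$ and $0<\varepsilon'<\varepsilon\le1/3$ such that $Y=\sum_{a\ne1}e^{ky_a}$ satisfies*
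$$E\Delta Y\le-cYv(q)\qquad\text{whenever }q\le\varepsilon. \tag{14}$$
*From any start with $q\le\varepsilon'$, with probability at least $1/2$ we have $q_t\le\varepsilon$ for all $t$ and $q_t\to0$. If $w$ is tempered, any $k>0$ can be used, with $\varepsilon,\varepsilon'$ depending on $k$.*

*Proof.* Let $q\le1/3$. Lemma 2(b) gives $g_1-\bar g\ge\frac12\sum_b\delta_bv(\pi_b)\ge cv(q)$. By (5),
$$E\Delta y_a=-\eta\bigl[\pi_a(g_1-g_a)+(p-\pi_a)(g_1-\bar g)\bigr]\le-cv(q).$$
Since $\xi_1=-\sum_{b\ne1}\xi_b$, Lemma 1 gives $E(\Delta y_a)^2\le Cv(q)$. By (3), this proves (14) for small $k$. For tempered $w$ the second moment is $o(v(q))$, which proves (14) for any $k$ and small $\varepsilon$.

As $Y\asymp(q/p)^k$, we can choose $\varepsilon'$ with $\sup_{q\le\varepsilon'}Y\le\frac12\inf_{q>\varepsilon}Y$. The maximal inequality bounds the probability of reaching $q>\varepsilon$ by $1/2$. If this never happens, (14) gives $\sum_tY_tv(q_t)<\infty$ almost surely, so $q_t\to0$. ∎

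**Theorem 1.** *For every weight, every $m\ge2$, every $\eta>0$ and every initial potential, $p_t\to1$ almost surely.*

*Proof.* Lemmas 4, 5 and 6 show that the probability of $p_t\to1$ is at least some $c>0$, uniformly in the initial potential. By the Markov property, its conditional probability given the first $t$ iterations is always at least $c$. Lévy's zero–one law completes the proof. ∎

At a single state, then, the bias never traps the policy.

### 3.3 Duration of Overfitting

The next lemma uses a polynomial drift condition of the kind studied in [4].

**Lemma 7.** *Let $w$ be tempered and let $j\ge1$ be an integer. There is $p_0>0$ such that the hitting time $\sigma$ of $\{p>p_0\}$ satisfies $E\sigma^j\le Cp^{-C}$, where $p$ is the initial probability of action 1.*

*Proof.* Let $V=\exp(2jG+\gamma H)$ with $0<\gamma\le1$. We have $pr=o(v(s))$ as $p\to0$, by (11) if $n\ge3$ and because $r=0$ if $n=2$. Lemma 3 and (3) give
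$$E\Delta V/V\le-(c-C\gamma)v(p)-(c\gamma-C\gamma^2)v(s)+o(v(s)),$$
with $c,C$ independent of $\gamma$. Choose $\gamma$ small, and then $p_0$ small. For $p\le p_0$, (2) and (6) yield
$$E\Delta V\le-cVp^2\le-c_2V^{1-1/j}$$
for some $c_2\in(0,1]$.

For $b\ge0$, the function $x\mapsto(x^{1/j}+b)^j$ is increasing and concave. Also $(V-c_2V^{1-1/j})^{1/j}\le V^{1/j}-c_2/j$. By Jensen's inequality, $(V_t^{1/j}+c_2t/j)^j$, stopped at $\sigma$, is a supermartingale. Hence $E\sigma^j\le CV_0$, and (6) bounds $V_0$. ∎

For $t\ge1$, define $x_t$ by $v(x_t)=1/t$, that is,
$$t\,x_t=w(x_t).$$
Then $x_t$ is decreasing, $tx_t$ is nondecreasing, and $1/t\le x_t\le t^{-1/2}$.

**Theorem 2.** *Let $w$ be tempered. For every instance, every $m\ge2$, every $\eta>0$ and every initial potential, all moments of $\tau$ are finite, and*
$$\mathrm{err}_t=\Theta(x_t).$$

*Proof.* Fix an integer $j\ge1$ and apply Lemma 6 with $k=2j+4$.

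*One visit near the optimum.* Start with $q\le\varepsilon'$. Let $\sigma$ be the first time that $q>\varepsilon$, and let $u_t=E[Y_t;\sigma>t]$. Fix $\Lambda\ge1$. Before $\sigma$, either $q_t\le\Lambda x_t$, so that $Y_t\le C(\Lambda x_t)^k$, or else $v(q_t)\ge\Lambda/t$ by (2). In both cases,
$$Y_tv(q_t)\ge\frac\Lambda t\bigl(Y_t-C(\Lambda x_t)^k\bigr).$$
Take $\Lambda=2k/c$, where $c\le1$ is the constant in (14). Then
$$u_{t+1}\le(1-2k/t)u_t+Cx_t^k/t.$$
Since $x_{t+1}^k\ge(1-k/t)x_t^k$, induction from $t=2k$ gives $u_t\le Cx_t^k$. We have $Y\asymp q^k$ before the exit and $Y\ge c$ at the exit. Hence
$$E[q_t;\sigma>t]\le Cx_t,\qquad P(\sigma=t+1)\le Cu_t\le Ct^{-j-2}. \tag{15}$$
In particular, $E[\sigma^j;\sigma<\infty]\le C$.

*Returning.* Take $p_0$ from Lemma 7, and $N$ from Lemma 5 with target $\varepsilon'$. A *trial* waits until $p>p_0$ and then runs $N$ more iterations. Each trial visits $\{q\le\varepsilon'\}$ with conditional probability at least $c$, and ends with $p\ge p_0e^{-2\eta N}$. If the first trial starts with $p$ bounded below, Lemma 7 bounds the conditional $j$-th moment of every trial length. By Minkowski's inequality, the hitting time of $\{q\le\varepsilon'\}$ has $L^j$ norm at most $C\sum_{i\ge0}(1-c)^{i/j}<\infty$.

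*The upper bound.* Let $T_1$ be the first entrance to $\{q\le\varepsilon'\}$. Let $\sigma_i$ be the first exit from $\{q\le\varepsilon\}$ after $T_i$, and let $T_{i+1}$ be the next entrance. Lemma 6 gives $P(T_i<\infty)\le2^{1-i}$. At each exit, $p\ge\frac23e^{-2\eta}$. The two preceding paragraphs therefore give
$$E[(T_{i+1}-T_i)^j;\sigma_i<\infty]\le C2^{-i}.$$
By Minkowski's inequality, the last entrance $T^*$ has a finite $j$-th moment. So does $\tau\le T^*$. For $t\ge2$, (15) gives
$$Eq_t\le P(T^*>t/2)+\sum_iE[q_t;\,T_i\le t/2,\ \sigma_i>t]\le C/t+Cx_{t/2}\le Cx_t.$$

*The lower bound.* At every potential, Lemma 1 and $E|S|\le mq$ give
$$E\|\xi\|_\infty\le\sum_{a\ne1}E|\xi_a|\le Cv(q).$$
As $|\Delta\log q|\le2\|\xi\|_\infty$, it follows that for any horizon $T$,
$$E\Delta(q^{-2})\le C\,v(q)/q^2\le\frac CT\bigl(q^{-2}+x_T^{-2}\bigr).$$
The last step uses $v(q)\le1/T$ when $q\le x_T$, and otherwise that $v(x)/x^2$ is nonincreasing. Iterating $T$ times gives $Eq_T^{-2}\le Cx_T^{-2}$. By Jensen's inequality, $Eq_T\ge cx_T$. Finally, $\mathrm{err}_t\asymp Eq_t$. ∎

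The weight alone thus determines the order of the error. The learning rate and the gaps affect only the constants.

### 3.4 The Tempered Algorithm

Algorithm 1 records the procedure. It needs neither the horizon nor the gaps.

> **Algorithm 1** Tempered centering
>
> **Input:** a tempered weight $w$, a sample size $m\ge2$, any $\eta>0$
>
> 1. Set $\Psi=0$.
> 2. Draw $m$ actions from $\pi=\mathrm{softmax}(\Psi)$ and observe their rewards.
> 3. Let $\bar R$ be the average reward with weights $w(\pi_{A_i})$.
> 4. Update $\Psi$ by (1) and return to step 2.

**Corollary 1.** *For any function $h(t)\to\infty$, there is a weight depending only on $h$ with the following property. On every instance, and for all $m\ge2$ and $\eta>0$, Algorithm 1 has error $O(h(t)/t)$ and regret $O(h(T)\log T)$.*

*Proof.* Choose an unbounded, nondecreasing, 1-Lipschitz function $\psi$ with $\psi(0)=1$ and $\psi(\log t)\le h(t)$ for large $t$. Since $\psi'\le1\le\psi$, the function $w(x)=\psi(\log(1/x))$ is a weight, and it is tempered for every $n$. Moreover, $x_t=w(x_t)/t\le\psi(\log t)/t$. Apply Theorem 2 and sum over $t$. ∎

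## 4. COUNTEREXAMPLES

### 4.1 Untempered Weights

We now show that the condition in Theorem 2 is necessary. The result covers the sample mean, and also PolicyBoost's weight when $n\ge3$.

**Theorem 3.** *Fix $n,m\ge2$, $\eta>0$, and a weight that is not tempered. For every $\alpha\in(0,1]$, there is a Bernoulli instance on which, starting from $\Psi_0=0$,*
$$P(p_T\le1/2)\ge cT^{-\alpha}\qquad\text{for all large }T.$$
*Consequently $\mathrm{err}_T\ge cT^{-\alpha}$, the regret is at least $cT^{1-\alpha}$, and $E\tau^\alpha=\infty$.*

*Proof.* Let $\mu_1=\frac12+\delta$ with $\delta\le\frac14$, and let all other means be $\frac12$. Until $\delta$ is fixed, constants do not depend on it. Lemma 1 and $|ES|\le m\delta p$ give
$$|E\xi_a|\le C\delta\bigl(v(\pi_a)+\pi_ap\bigr). \tag{16}$$
The potentials sum to zero, so $\pi_a\le e^{\Psi_a}$. There are two cases.

- **Case A:** $w$ is bounded. Put $I=\{1\}$ and $f=e^{-\alpha\Psi_1}$.
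- **Case B:** $n\ge3$ and $v(x)\asymp x^2$. Put $I=\{1,2\}$ and, for a small $\theta>0$,
$$f=e^{-\alpha(2\Psi_1+\Psi_2)/3}+e^{-\alpha(\Psi_1+2\Psi_2)/3}-\theta\bigl(e^{-\alpha\Psi_1}+e^{-\alpha\Psi_2}\bigr).$$

Let $u=\sum_{a\in I}e^{\Psi_a}$, $u_0=1/(8mn)$, and $\Omega=\{f>0,\ u\le u_0\}$. On $\Omega$, the leader $\ell$ lies outside $I$.

*Step 1: a submartingale.* We choose $\theta$ and $\delta$ so that:

1. $E\Delta f\ge0$ on $\Omega$;
2. $f\le Cu^{-\alpha}$ everywhere;
3. $f\ge cu^{-\alpha}$ when the potentials in $I$ differ by at most $\eta$.

In Case A, only property 1 needs proof. With probability at least $cp$, action 1 beats $\ell$ with margin 1, and then $\xi_1\ge c$ by (13). So (3) and (16) give $E\Delta f\ge(c-C\delta)pf$, which is nonnegative for small $\delta$.

In Case B, write $I=\{a,b\}$ with $\Psi_a\ge\Psi_b$. With probability at least $c\pi_a\pi_b$, the sample is $(a,b,\ell,\dots,\ell)$ and the rewards are $(1,0,\dots,0)$. On this event $w_a/W\le1/2$, so
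$$2D_a+D_b=\frac{2-3w_a/W}m\ge\frac1{2m},\qquad 2\xi_a+\xi_b\ge\frac\eta{4m}.$$
Thus $Q:=E(2\xi_a+\xi_b)^2\ge c\pi_a\pi_b$. By Lemma 1,
$$E\xi_b^2\le C\pi_b^2\le C(\pi_b/\pi_a)Q,\qquad\text{and hence}\qquad E\xi_a^2\le CQ.$$
We also have
$$e^{-\alpha\Psi_b}\le(\pi_a/\pi_b)e^{-\alpha\Psi_a},\qquad e^{-\alpha(2\Psi_a+\Psi_b)/3}\ge e^{-\alpha\Psi_a}.$$
Apply (3) to the four terms of $f$. The quadratic parts contribute at least $(c-C\theta)e^{-\alpha\Psi_a}Q$. Fix $\theta$ so small that $C\theta\le c/2$ and property 3 holds.

Wherever $f>0$, we have $e^{\alpha(\Psi_a-\Psi_b)/3}<2/\theta$. Then $\pi_a\asymp\pi_b\asymp p$, and all four exponentials are of order $u^{-\alpha}$. This proves property 2. Together with (16), it gives $E\Delta f\ge(c-C\delta)u^{-\alpha}p^2$ on $\Omega$, which proves property 1 for small $\delta$.

Fix such a $\delta$. By property 2, there is a constant $F\ge0$ with $f\le F$ outside $\Omega$.

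*Step 2: entering $\Omega$.* Starting from $\Psi_0=0$, let action $n$ repeatedly beat a most probable $a\in I$ with margin 1. While $n$ is a leader, (13) gives $S\ge0$. So no potential other than $\Psi_n$ increases, and $n$ remains a leader. In Case B, the larger potential in $I$ falls at least as much as the smaller one, so they stay within $\eta$ of each other.

We claim that $u\to0$ along this path. Otherwise the potentials in $I$ are bounded, and the decrements $|\xi_a|$ are summable. Every $b\ne a,n$ satisfies
$$|\xi_b|\le(\pi_b/\pi_a)|\xi_a|\le e^{-\Psi_a}|\xi_a|,$$
so all potentials are bounded. But then (13) gives $|\xi_a|\ge c$, a contradiction.

By property 3, at some fixed time $t_0$ the process is, with positive probability, at a fixed point of $\Omega$ where $f\ge F+1$.

*Step 3: staying until time $T$.* Let $\lambda=1/(2e(m+\eta))$, and let $T$ be large. Continue from that point until the process leaves $\Omega$, or $u\le\lambda/T$, or time $T$ arrives. When it stops, $u\ge e^{-\eta}\lambda/T$, so $f\le CT^\alpha$. Optional stopping gives
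$$F+1\le F+CT^\alpha\,P(\text{the process stops in }\Omega).$$
This probability is thus at least $cT^{-\alpha}$.

If the process stops in $\Omega$ at time $T$, then $p_T\le u_0<1/2$. If it stops in $\Omega$ earlier, then $e^{\Psi_1}\le\lambda/T$. As long as action 1 is not sampled, $\xi_1\le\eta e^{\Psi_1}$. By induction, $e^{\Psi_1}$ then stays at most $e\lambda/T$ for $T$ iterations, because $\eta e\lambda\le1$. The probability of sampling action 1 during that time is at most $me\lambda\le1/2$. Hence $p_T\le1/2$ with conditional probability at least $1/2$. ∎

Tempered weights have $tx_t\to\infty$. Theorems 2 and 3 together therefore show that no weight achieves regret $O(\log T)$ on all instances. In this sense Corollary 1 is the best possible.

### 4.2 Sharing the Baseline across States

PolicyBoost computes one baseline from trajectories that may start in different states. Consider two equally likely start states. In the first, actions 1 and 2 pay exactly $1$ and $1/2$. In the second, a single action pays $0$.

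Each iteration draws $m$ independent state–action pairs and centers them together, with weights $w(\pi(a\mid\text{state}))$. For $w=1/x$ this is exactly the baseline of [15], since the start probabilities cancel. Each state's potential is updated as in (1), summing over the samples from that state. Let $p_t$ refer to the first state.

**Theorem 4.** *In this problem, for every unbounded weight, every $m\ge2$ and every $\eta>0$, starting from $\Psi_0=0$, we have $P(p_t\to0)>0$.*

*Proof.* In the first state, $y=\Psi_2-\Psi_1$ satisfies $\Delta y=2\eta(pD_2-qD_1)$. There are three state–action pairs, and for each one the probability times the weight is at most 1. The argument for (4) therefore gives $E|D_1|\le Cv(p)=o(p)$.

Let $p\le1/2$. If action 1 is not sampled, then $D_2\ge0$. With probability at least $c$, the first sample is action 2 and all others come from the second state, and then $D_2\ge c$. Thus $ED_2\ge c-mp$. As $p\to0$, we obtain
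$$E\Delta y\ge cp,\qquad E(\Delta y)^2=o(p).$$
By (3), $E\Delta e^{-y}\le-cp\,e^{-y}$ on some set $\{p\le p_0\}$, where $e^{-y}=p/q$.

Each repetition of the sample just described raises $y$ by at least $cp$. So $p$ falls below $p_0/2$ with positive probability. From there, the maximal inequality keeps $p\le p_0$ forever with probability at least $1/2$. On that event, the drift bound gives $\sum_tp_t^2<\infty$ almost surely. ∎

A shared baseline can thus cause permanent overfitting even with deterministic rewards. If each iteration instead draws one start state and $m$ actions there, the states decouple, and Theorems 1–3 apply to each state on its own clock.

## 5. CONCLUSION

We have determined what inverse-probability centering does in one-step problems. At a single state it always finds the best action. With two actions it guarantees error of order $t^{-1/2}$ at every learning rate, but with three it guarantees no polynomial rate. Tempering the weights repairs this and brings the error arbitrarily close to order $1/t$.

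The constants in these rates depend on the instance, and we have not made them explicit. Doing so is a natural next step, as is extending the analysis to several optimal actions, longer horizons, and regression trees.
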